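# Sharp asymptotics and polygonal solutions in the optimal $L^p$-approximation of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a convex body $\Omega\subset\mathbb R^n$, we study the convex subsets of prescribed measure that are closest to $\Omega$ for the $L^p$-distance between support functions. Fattah, Ftouhi and Zuazua proved that this problem converges to the Hausdorff one as $p\to+\infty$, and that the free boundary of planar solutions consists of polygonal lines. We sharpen both results.

In any dimension, the optimal values converge at the rate $(\log p)/p$, which is exact for polytopes. For smooth, positively curved containers and large enough measures, we find the term of order $1/p$ and show that the optimal shapes converge exactly at the rate $1/p$.

In the plane, for $p\ge2$, every solution in every container is a polygon with $O(\sqrt p)$ sides. The threshold $p=2$ is optimal. In the smooth case we determine the asymptotic number and distribution of the vertices.

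## 1. Introduction and main results

A basic geometric model of sensor design asks for a set of given size that stays as close as possible to every point of the region it monitors. When the sets are convex, closeness can be measured through their support functions. For a convex body $\Omega\subset\mathbb R^n$, $n\ge2$, and $c\in[0,|\Omega|)$, this leads to the problems
$$(\mathcal P_p):\qquad \sigma_p:=\min\{\mathcal J_p(\omega)\ |\ \omega\subset\Omega\text{ convex},\ |\omega|=c\},\qquad \mathcal J_p(\omega):=\|h_\Omega-h_\omega\|_{L^p(\mathbb S^{n-1})}.$$
For $p=\infty$ the cost is the Hausdorff distance $d^H(\omega,\Omega)$.

The closest earlier works are the following.

- Problem $(\mathcal P_\infty)$ was studied by Ftouhi and Zuazua [7].
- Fattah, Ftouhi and Zuazua [6, Theorem 1] proved that $(\mathcal P_p)$ has solutions, that $\sigma_p\to\sigma_\infty$, and that Hausdorff limits of solutions solve $(\mathcal P_\infty)$. Their argument gives no rate.
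- For $n=2$, they proved [6, Theorem 2] that the free part $\partial\omega\setminus\partial\Omega$ of the boundary of a solution is a union of polygonal lines, using the theory of Lamboley, Novruzi and Pierre [9, 10]. They obtain a polygon only for polygonal containers, and give no bound on the number of sides.
- For $n=2$ and $p=1$, the problem is a reverse isoperimetric one. It is solved for discs [5] and for triangles [1]; see also [4].

Our first result quantifies the convergence. It involves a constant that depends only on the dimension. Call $\psi:\mathbb R^m\to\mathbb R$ *admissible* if it is $T\mathbb Z^m$-periodic for some $T>0$ and $\psi+|\cdot|^2/2$ is convex. Writing $\langle\cdot\rangle$ for the mean over a period, we set
$$Q^-\psi(x):=\inf_y\Big(\psi(y)+\frac{|x-y|^2}2\Big),\qquad \gamma_m:=\sup_{\psi\text{ admissible}}\big(-\langle Q^-\psi\rangle-\log\langle e^{-\psi}\rangle\big).$$

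The finer statements use the following hypothesis.

**(H)** $\Omega$ is of class $C^2$ with positive curvature, and $c=|K|$, where $K=\Omega_{-d}$ is the inner parallel set at a distance $d>0$ smaller than all principal radii of curvature of $\partial\Omega$.

For such a container, (H) holds for all $c$ close enough to $|\Omega|$. For a ball, it holds for all $c\in(0,|\Omega|)$. Under (H), we denote by $\kappa$ the Gauss curvature of $\partial K$, by $P$ its area, and by $\Lambda$ the mean of $\log\kappa$ over $\partial K$.

**Theorem 1.** *Let $\Omega\subset\mathbb R^n$ be a convex body and $c\in[0,|\Omega|)$.*

*(i) There is $C=C(\Omega,c)$ such that, for all $p\ge1$,*
$$-C\le p\log\frac{\sigma_\infty}{\sigma_p}\le(n-1)\log p+C.$$
*The coefficient $n-1$ cannot be lowered in general. If $\Omega$ is a polytope, the lower bound improves to $\frac{n-1}2\log p-C$.*

*(ii) We have $0<\gamma_{n-1}<\infty$. Under (H), $\sigma_\infty=d$ and*
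$$\sigma_p=d+\frac dp\big(\log P+\Lambda-\gamma_{n-1}\big)+o\Big(\frac1p\Big).$$
*Moreover, for large $p$, every solution $\omega_p$ of $(\mathcal P_p)$ satisfies*
$$\frac1{Cp}\le d^H(\omega_p,K)\le\frac Cp.$$
*Its boundary is the normal graph over $\partial K$ of a function $\frac dpf_p$, and $f_p\rightharpoonup\log\kappa-\Lambda$ weakly-$*$ in $L^\infty(\partial K)$.*

In the plane, we describe the whole boundary of the solutions, with no assumption on the container.

**Theorem 2.** *Let $n=2$.*

*(i) If $2\le p<\infty$, then for every convex body $\Omega$ and every $c\in(0,|\Omega|)$, each solution of $(\mathcal P_p)$ is a polygon with at most*
$$39+89\,\frac{\sqrt{p\,(|\Omega|-c)}}{\sigma_p}$$
*sides.*

*(ii) If $1\le p<2$, $1<\nu<2/p$ and $\Omega=\{|x_1|^\nu+|x_2|^\nu\le1\}$, then no solution of $(\mathcal P_p)$ is a polygon when $c$ is close enough to $|\Omega|$.*

Since $\sigma_p\to\sigma_\infty>0$, the bound in (i) is $O(\sqrt p)$. Our last result shows that this order is attained and makes the planar constants explicit. Set
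$$Z(b):=\int_0^1e^{bt^2}dt,\qquad \Gamma(b):=\frac{2b}3-\log Z(b).$$
The function $\Gamma$ is strictly concave, with $\Gamma(0)=0$, $\Gamma'(0)=1/3$ and $\Gamma(+\infty)=-\infty$. It therefore has a unique maximizer $\beta>0$, and $\Gamma(\beta)>0$. Numerically, $\beta\approx3.486$ and $\Gamma(\beta)\approx0.569$.

**Theorem 3.** *We have $\gamma_1=\Gamma(\beta)$. Let $n=2$, assume (H), and let $\omega_p$ solve $(\mathcal P_p)$. For large $p$, all side lengths and exterior angles of $\omega_p$ lie between $C^{-1}p^{-1/2}$ and $Cp^{-1/2}$. As $p\to+\infty$,*
$$\frac1{\sqrt p}\sum_{v\text{ vertex of }\omega_p}\delta_v\ \rightharpoonup\ \frac{\sqrt\kappa}{\sqrt{8\beta d}}\ \mathcal H^1|_{\partial K}.$$
*In particular, the number of vertices is equivalent to $\sqrt{p/(8\beta d)}\int_{\partial K}\sqrt\kappa\,d\mathcal H^1$.*

A few comments on these results and on the origin of the methods are in order.

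- Theorem 1(i) is elementary, and close in spirit to Vitale's comparison of the $L^p$ and Hausdorff metrics [13]. Part (ii) is the substantial one. The constant $\gamma_{n-1}$ measures the gain produced by oscillations of the boundary at the scale $p^{-1/2}$.
- Localization to a flat model that produces a dimensional constant is classical in polytopal approximation [8]. The density $\sqrt\kappa$ also governs best Hausdorff approximation by polygons with a prescribed number of vertices [11]. Here that number is not prescribed.
- The two-sided perturbations in the proof of Theorem 2 come from [9, 10]. We make their use quantitative and add an estimate across the contact set.
- The blow-up at a random point in the proof of Theorem 3 follows Alberti and Müller [2].

**Outline of the paper:** Section 2 collects the notations and two tools. Section 3 contains the proofs of the three theorems. Section 4 gives explicit bounds on $\gamma_m$, and Section 5 lists open questions.

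## 2. Notations and useful results

### 2.1. Notations

- We write $m=n-1$. Integrals with no domain are over $\mathbb S^{n-1}$, and $B$ is the unit ball.
- Convex sets are compact, and $\Omega_{-t}=\{x\ |\ x+tB\subset\Omega\}$.
- Unless otherwise stated, $C$ is a positive constant independent of $p$ and of the chosen solution. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$.
- For a bounded function $f$ on $\mathbb R^m$, we set $Q^+f(y):=\sup_x(f(x)-|x-y|^2/2)$.
- In the plane, directions are identified with angles. A periodic function $h$ is a support function if and only if $h''+h\ge0$, and the corresponding area is $\frac12\int(h^2-h'^2)$.

We refer to [12] for the standard facts on convex bodies.

### 2.2. Competitors with a different measure

**Lemma 4.** *Let $0<c<|\Omega|$, $p\ge n$, and let $L\subset\Omega$ be convex.*

*(a) If $|L|\le c$, then $\displaystyle\mathcal J_p(L)^p\ge\sigma_p^p\Big(1+\frac{p\,(c-|L|)}{n\,(|\Omega|-c)}\Big)$.*

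*(b) If $|L|\ge c$, then $\mathcal J_p(L)^p\ge\sigma_p^p\big(1-Cp\,(|L|-c)\big)$.*

*Proof.* (a) As in [6], consider $L_s=(1-s)L+s\Omega$, and choose $s$ so that $|L_s|=c$. Monotonicity of mixed volumes gives
$$|\Omega|-c\ge(1-s)^n(|\Omega|-|L|).$$
Also $\sigma_p\le\mathcal J_p(L_s)=(1-s)\mathcal J_p(L)$. Hence
$$\frac{\mathcal J_p(L)}{\sigma_p}\ge\Big(1+\frac{c-|L|}{|\Omega|-c}\Big)^{1/n},$$
and Bernoulli's inequality applies.

(b) Shrinking $L$ about one of its points gives a convex set $L'\subset L$ with
$$|L'|=c,\qquad d^H(L,L')\le\operatorname{diam}(\Omega)\,\frac{|L|-c}{c}.\tag{1}$$
Thus $\mathcal J_p(L)\ge\sigma_p-C(|L|-c)$. By Hölder's inequality $\inf_p\sigma_p>0$, and we use Bernoulli's inequality again. ∎

### 2.3. The periodic problem

By Legendre duality, $Q^+Q^-\psi=\psi$ for every admissible $\psi$. If $\chi$ is merely bounded and $T\mathbb Z^m$-periodic, then $Q^+Q^-\chi$ is admissible and $Q^-Q^+Q^-\chi=Q^-\chi$. Therefore
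$$\langle Q^-\chi\rangle+\log\langle e^{-Q^+Q^-\chi}\rangle\ge-\gamma_m.\tag{2}$$

In dimension one, we set $T_*:=\sqrt{8\beta}$ and
$$\psi_*(y):=\log Z(\beta)-\tfrac12\operatorname{dist}(y,T_*\mathbb Z)^2,\qquad \mathcal L(\psi):=e^{-\psi}+\psi-1+\Gamma(\beta)-\tfrac12\psi'^2.$$

**Lemma 5.** *Let $\psi$ be a random function on $\mathbb R$ whose law is translation invariant. Assume that $|\psi|\le M$ for a constant $M$, and that $\psi''\ge-1$. Then $\mathbb E\int_0^1\mathcal L(\psi)\ge0$. If equality holds, $\psi$ is almost surely a translate of $\psi_*$.*

*Proof.* The assumptions bound the Lipschitz constant of $\psi$. The sets $\{\psi'(y-)>0\}$ and $\{\psi'(y+)<0\}$ are open and disjoint. Call their union $U$. By Poincaré recurrence, $\psi$ is almost surely not strictly monotone on any half-line, so the components of $U$ are bounded.

Let $J=(y_0,y_1)$ be a component on which $\psi$ increases; the decreasing case is symmetric. Put $\mu=\psi(y_1)$ and $b=\mu-\psi(y_0)$. We have $\psi'(y_1-)=0$, and $\psi+\psi'^2/2$ is nondecreasing on $J$. Hence $\psi'\le\sqrt{2(\mu-\psi)}$ on $J$.

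With $s=\psi(y)$ and $v(s)=\psi'(y)$,
$$\int_J\mathcal L(\psi)=\int_{\mu-b}^{\mu}\Big(\frac{e^{-s}+s-1+\Gamma(\beta)}{v}-\frac v2\Big)ds.$$
The numerator is positive, so the integrand is strictly decreasing in $v$. Replacing $v$ by $\sqrt{2(\mu-s)}$ gives
$$\int_J\mathcal L(\psi)\ge\sqrt{2b}\,\Big(e^{-\mu}Z(b)+\mu-1+\Gamma(\beta)-\frac{2b}3\Big)\ge\sqrt{2b}\,\big(\Gamma(\beta)-\Gamma(b)\big)\ge0.$$
The integral vanishes only if $v=\sqrt{2(\mu-s)}$, $b=\beta$ and $\mu=\log Z(\beta)$. This means that $\psi|_J$ is a half-arch of $\psi_*$, of length $T_*/2$.

Almost everywhere outside $U$ we have $\psi'=0$, so $\mathcal L(\psi)\ge\Gamma(\beta)>0$ there. By translation invariance and Fubini's theorem, $\mathbb E\int_0^1\mathcal L(\psi)$ is unchanged when $\mathcal L(\psi)$ is replaced on each component of $U$ by its mean there. The inequality follows.

In the equality case, almost surely $U$ has full measure and all its components carry half-arches. These are then contiguous, and they alternate by continuity. ∎

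**Corollary 6.** *We have $\gamma_1=\Gamma(\beta)$ and $\gamma_m\ge m\gamma_1>0$.*

*Proof.* Let $\psi$ be admissible on $\mathbb R$. If $\psi$ is smooth, then $Q^-\psi(y+\psi'(y))=\psi(y)+\psi'(y)^2/2$. Changing variables and integrating by parts, we get
$$\langle Q^-\psi\rangle=\langle\psi-\psi'^2/2\rangle.$$
This identity extends to all admissible $\psi$ by mollification.

Add a constant to $\psi$ so that $\langle e^{-\psi}\rangle=1$. Lemma 5, applied to a uniformly random translate of $\psi$, gives $\langle Q^-\psi\rangle\ge-\Gamma(\beta)$. Equality holds for $\psi_*$. For the second claim, use $\psi(y)=\sum_i\psi_*(y_i)$. ∎

## 3. Proofs of Theorems 1, 2 and 3

### 3.1. Proof of Theorem 1

**Part (i).** Clearly $\sigma_p^p\le|\mathbb S^{n-1}|\,\sigma_\infty^p$. Conversely, for any competitor $\omega$, the function $w=h_\Omega-h_\omega$ is $\operatorname{diam}(\Omega)$-Lipschitz and $\max w\ge\sigma_\infty$. Hence $w\ge\sigma_\infty(1-\frac1{2p})$ on a spherical cap of radius $1/(Cp)$. This gives $\sigma_p^p\ge C^{-1}p^{-m}\sigma_\infty^p$.

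Take $\Omega=B$ and $c=0$. Every competitor lies in a hyperplane, so $\sigma_\infty=1$. The equatorial disc gives
$$\sigma_p^p\le\int\Big(1-\sqrt{1-u_n^2}\Big)^p\le Cp^{-m}.$$
Thus the coefficient $n-1$ is optimal.

If $\Omega$ is a polytope with vertices $v_i$, a solution of $(\mathcal P_\infty)$ contains points $x_i$ with $|v_i-x_i|\le\sigma_\infty$. For this set, $w(u)\le\max_i(v_i-x_i)\cdot u$. Therefore
$$\sigma_p^p\le C\sigma_\infty^p\int(u_n)_+^p\le Cp^{-m/2}\sigma_\infty^p.$$

**Part (ii).** Assume (H). For $t$ near $d$, the set $\Omega_{-t}$ has support function $h_\Omega-t$, and its boundary point with normal $u$ is $x_t(u)=\nabla h_\Omega(u)-tu$.

If $\mathcal J_\infty(\omega)\le d$, then $\omega\supset K$. So $K$ is the only solution of $(\mathcal P_\infty)$, and $\sigma_\infty=d$. By [6, Theorem 1], $\sigma_p\to d$ and $\omega_p\to K$.

The radii of curvature of $\Omega_{-t}$ are bounded above and below, uniformly for $t$ near $d$. Hence $x_t$ is bi-Lipschitz. By Blaschke's rolling theorems, $\Omega_{-t}$ has inner and outer tangent balls of fixed radii at each boundary point. In particular, for small $\delta$,
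$$y\in\Omega_{-t}+\delta B\ \text{ and }\ y\cdot u\ge h_{\Omega_{-t}}(u)-\delta\quad\Longrightarrow\quad|y-x_t(u)|\le C\sqrt\delta.\tag{3}$$

We begin with the uniform estimate on the solutions.

**Proposition 7.** *For large $p$, $|\sigma_p-d|+d^H(\omega_p,K)\le C/p$.*

*Proof.* Write $\omega=\omega_p$, $K'=\Omega_{-\sigma_p}$ and $x=x_{\sigma_p}$. For a convex set $L\subset\Omega$, put
$$\psi_L=\frac p{\sigma_p}(h_L-h_{K'}),\qquad E(L)=\Big(\frac{\mathcal J_p(L)}{\sigma_p}\Big)^p=\int\Big(1-\frac{\psi_L}p\Big)^p.$$
Then $E(\omega)=1$. Let
$$M=\max|\psi_\omega|,\qquad M_-=\max(-\psi_\omega)_+,\qquad\delta=\frac{M\sigma_p}p,\qquad\delta_-=\frac{M_-\sigma_p}p.$$
We know that $\delta\to0$. We claim that $M\le C$, and we may assume $M\ge1$.

By (3), the support points of $\omega$ in a direction $u$ lie within $C\sqrt\delta$ of $x(u)$. This has two consequences.

- The function $\psi_\omega$ is $CM/\sqrt\delta$-Lipschitz.
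- There is a constant $R$ such that, if $|u-u_0|>R\sqrt\delta$, then these support points lie in the half-space $\Pi(u_0)=\{y\ |\ y\cdot u_0\le h_{K'}(u_0)\}$. Indeed, by (3), the set $\omega\setminus\Pi(u_0)$ lies within $C\sqrt\delta$ of $x(u_0)$.

*Step 1: filling.* Given $u_0$, let $L_1$ be the convex hull of $\omega$ and the patch $\{x(u)\ |\ |u-u_0|\le R\sqrt\delta\}$. We claim that
$$|L_1|-c\le C\delta_-\delta^{m/2}.\tag{4}$$
First, $L_1\subset\omega+\delta_-B$. Next, let $y\in L_1\setminus\omega$, let $z$ be its nearest point in $\omega$, and let $v=(y-z)/|y-z|$. Some point $x(u)$ of the patch satisfies $x(u)\cdot v>h_\omega(v)$. By (3), both $x(u)$ and $z$ lie within $C\sqrt\delta$ of $x(v)$. So $L_1\setminus\omega$ lies in a ball of radius $C\sqrt\delta$ about $x(u_0)$. A convex surface has area at most $C\delta^{m/2}$ in this ball, and (4) follows from the coarea formula.

*Step 2: $M_-\le C\sqrt M$.* We may assume $M_-\ge1$. Choose $u_0$ with $\psi_\omega(u_0)=-M_-$. On a spherical cap of radius $\sqrt\delta/(CM)$ about $u_0$, we have $\psi_\omega\le1-M_-$ and $\psi_{L_1}\ge0$. Elsewhere $\psi_{L_1}\ge\psi_\omega$. By Lemma 4(b) and (4),
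$$\frac{\delta^{m/2}}{CM^m}\Big[\Big(1+\frac{M_--1}p\Big)^p-1\Big]\le1-E(L_1)\le CM\delta^{m/2}.$$
For $p\ge2n$, this implies $\big(1+\frac{M_--1}{2n}\big)^{2n}\le CM^n$, as required.

*Step 3: cutting.* If $M=M_-$, Step 2 proves the claim. Otherwise choose $u_0$ with $\psi_\omega(u_0)=M$, form $L_1$ for this direction, and put $L_2=L_1\cap\Pi(u_0)$.

The set $L_2$ contains the patch, so $\psi_{L_2}\ge0$ for $|u-u_0|\le R\sqrt\delta$. In the other directions, $\psi_{L_2}\ge\psi_\omega$ by the choice of $R$. Hence
$$E(L_2)\le1+C\delta^{m/2}.$$

Since $\omega\subset K'+\delta B$, it contains the point $x(u_0)+\delta u_0$. Since $\omega\supset\Omega_{-(\sigma_p+\delta)}$, it contains a ball of fixed radius with outer normal $u_0$ at $x(u_0)-\delta u_0$. So the part of $\omega$ beyond $\Pi(u_0)$ contains a cone of height $\delta$ and base radius $\sqrt\delta/C$. With (4), this gives
$$p\,(c-|L_2|)\ge\delta^{m/2}(C^{-1}M-CM_-).$$
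Either the right-hand side is nonpositive, or Lemma 4(a) applies. In both cases $M\le C(1+M_-)$, and Step 2 gives $M\le C$.

Finally, $\Omega_{-(\sigma_p+\delta)}\subset\omega\subset\Omega_{-(\sigma_p-\delta)}$ and $|\omega|=|\Omega_{-d}|$. Thus $|\sigma_p-d|\le\delta$ and $d^H(\omega,K)\le2\delta$. ∎

From now on, we use the notations
$$\varepsilon=\frac dp,\qquad x=x_d,\qquad \rho(u)=\frac1{P\,\kappa(x(u))},\qquad H=\int\rho\log\rho=-\log P-\Lambda.$$
The function $\rho$ is a probability density on the sphere. We also put
$$D(u,v)=h_K(v)-x(u)\cdot v\asymp|u-v|^2.$$

Given $u_0$, choose a linear map $A:\mathbb R^m\to u_0^\perp$ with $A^{T}\nabla^2h_K(u_0)A=I$, and set $\Phi(y)=(u_0+Ay)/|u_0+Ay|$. By Taylor's formula, uniformly in $u_0$,
$$D(\Phi(y),\Phi(y'))=\big(\tfrac12+o(1)\big)|y-y'|^2\qquad\text{as }y,y'\to0.\tag{5}$$
We call $\Phi([-\eta,\eta]^m)$ the *window* of center $u_0$ and size $\eta$.

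**Proposition 8.** *Fix $M$, and let $\chi:\mathbb S^{n-1}\to[-M,M]$. Set*
$$L_\chi=\{y\ |\ y\cdot v\le h_K(v)+\varepsilon\chi(v)\text{ for all }v\},\qquad\psi=(h_{L_\chi}-h_K)/\varepsilon.$$
*For large $p$, we have $\partial L_\chi=\{x(u)+\varepsilon f(u)u\ |\ u\in\mathbb S^{n-1}\}$ with $|f|\le M$, and*
$$|L_\chi|-c=\varepsilon P\int f\rho+O(\varepsilon^2),\qquad\Big(\frac{\mathcal J_p(L_\chi)}d\Big)^p=\int e^{-\psi}+O(\varepsilon).\tag{6}$$

*Moreover, consider a window of size $\eta$. Let $\tilde\chi:\mathbb R^m\to[-M,M]$ coincide with $\chi(\Phi(\sqrt\varepsilon\,\cdot))$ on the cube $(-\eta/\sqrt\varepsilon,\eta/\sqrt\varepsilon)^m$. Then the means of $f$ and $e^{-\psi}$ over the window differ from the respective means of $Q^-\tilde\chi$ and $e^{-Q^+Q^-\tilde\chi}$ over the cube by at most $e(\eta)+C\sqrt\varepsilon/\eta$. Here $e(\eta)\to0$ as $\eta\to0$, and all error bounds depend only on $\Omega$, $d$ and $M$.*

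*Proof.* The set $L_\chi$ lies between $\Omega_{-(d+M\varepsilon)}$ and $\Omega_{-(d-M\varepsilon)}$. The shell between these sets is parametrized by $x(u)+\varepsilon su$, $|s|\le M$, with Jacobian $\varepsilon P\rho+O(\varepsilon^2)$. This gives $f$ and the first formula in (6). The second follows from $h_\Omega-h_{L_\chi}=d(1-\psi/p)$.

The point $x(u)+\varepsilon su$ belongs to $L_\chi$ if and only if $s\,u\cdot v\le\chi(v)+D(u,v)/\varepsilon$ for all $v$. Also,
$$\psi(v)=\sup_u\big(f(u)\,u\cdot v-D(u,v)/\varepsilon\big).$$
In both statements, only pairs with $D(u,v)\le2M\varepsilon$ matter. For these, $|u-v|\le C\sqrt\varepsilon$ and $u\cdot v=1+O(\varepsilon)$. Hence
$$f(u)=\inf_v\Big(\chi(v)+\frac{D(u,v)}\varepsilon\Big)+O(\varepsilon),\qquad\psi(v)=\sup_u\Big(f(u)-\frac{D(u,v)}\varepsilon\Big)+O(\varepsilon).$$

By (5), in the rescaled chart these functions agree with $Q^-\tilde\chi$ and $Q^+Q^-\tilde\chi$ up to $e(\eta)+O(\varepsilon)$, except in a layer of bounded width along the boundary of the cube. That layer has relative measure $O(\sqrt\varepsilon/\eta)$. The Jacobian of $\Phi$ is constant up to a factor $1+O(\eta)$, and the claim follows. ∎

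We can now finish the proof of Theorem 1.

*Upper bound.* Let $\psi_0$ be admissible, normalized so that $\langle Q^-\psi_0\rangle=0$. By Vitali's covering theorem, finitely many disjoint windows of size at most $\eta$ cover the sphere up to measure $\eta$. Denote their centers by $u_j$ and their charts by $\Phi_j$. On the $j$-th window, define
$$\chi=\psi_0\big(\Phi_j^{-1}(\cdot)/\sqrt\varepsilon\big)+H-\log\rho(u_j),$$
and put $\chi=0$ elsewhere.

Let $p\to\infty$ and then $\eta\to0$. Proposition 8 gives
$$\int f\rho\to\int(H-\log\rho)\rho=0,\qquad\int e^{-\psi}\to e^{-H}\langle e^{-\psi_0}\rangle.$$
By (6) and Lemma 4, $\limsup(\sigma_p/d)^p\le e^{-H}\langle e^{-\psi_0}\rangle$. Optimizing over $\psi_0$, we obtain
$$\limsup_{p\to\infty}\ p\log(\sigma_p/d)\le-H-\gamma_m.\tag{7}$$
Together with Proposition 7, this shows that $\gamma_m<\infty$.

*Lower bound.* By Proposition 7, the functions $\psi_p=(h_{\omega_p}-h_K)/\varepsilon$ are uniformly bounded. We apply Proposition 8 with $\chi=\psi_p$, so that $L_\chi=\omega_p$ and $f=f_p$. Consider any subsequence along which $f_p\rightharpoonup\bar f$ and $e^{-\psi_p}\rightharpoonup\bar g$ weakly-$*$.

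In a given window, extend $\tilde\chi$ periodically from the cube and apply (2). Let $p\to\infty$, and then shrink the window to a Lebesgue point of $\bar f$ and $\bar g$. We obtain
$$\bar f+\log\bar g\ge-\gamma_m\qquad\text{almost everywhere}.\tag{8}$$
By (6), $\int\bar f\rho=0$. Jensen's inequality then gives
$$\lim p\log\frac{\sigma_p}d=\log\int\bar g\ge\int\rho\log\frac{\bar g}\rho\ge-\gamma_m-H.$$
With (7), this proves the expansion.

It also forces equality in Jensen's inequality and in (8). Hence $\bar g=e^{-H-\gamma_m}\rho$ and
$$\bar f=H-\log\rho=\log\kappa-\Lambda.$$
Finally, suppose that $p\,d^H(\omega_p,K)\to0$ along a subsequence. Then $\bar f=0$ and $\bar g=1$. This contradicts equality in (8), because $\gamma_m>0$ by Corollary 6. ∎

### 3.2. Proof of Theorem 2

**Part (i).** Let $\omega$ be a solution, with support function $h$. Put
$$w=h_\Omega-h,\qquad S=h''+h,\qquad\lambda=\frac{p\,\sigma_p^p}{2(|\Omega|-c)}.$$
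The set $\omega$ is a polygon with $N$ sides exactly when $\operatorname{supp}S$ has $N$ points. By Lemma 4(a), every convex set $L\subset\Omega$ with $|L|\le c$ satisfies
$$\mathcal J_p(L)^p-\mathcal J_p(\omega)^p\ge\lambda(c-|L|).\tag{9}$$

**Proposition 9.** *Let $p\ge2$, and let $I$ be an open interval of length at most $\pi/2$. Then*
$$|I|\int_Iw^{p-2}\ge\frac\lambda{p^2}\tag{10}$$
*in each of the following cases:*

*(a) $w>0$ on $I$, and $I$ contains at least four points of $\operatorname{supp}S$;*

*(b) $w$ vanishes at both ends of $I$, and $I$ contains at least two points of $\operatorname{supp}S$;*

*(c) $I$ contains at least ten points of $\operatorname{supp}S$.*

*Proof.* (a) Take four disjoint compact intervals $I_i\subset I$ with $S(I_i)>0$. Let $\phi$ solve $\phi''+\phi=\sum_ia_iS|_{I_i}$ and vanish to the left of these intervals. Two linear conditions on $(a_i)$ make $\phi$ vanish to their right, and a third gives $\int\phi\,dS=0$. We can therefore choose such a $\phi\ne0$.

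For small $|t|$, $h+t\phi$ is the support function of a subset of $\Omega$. Its area is $c-\frac{t^2}2\int(\phi'^2-\phi^2)$. By the Wirtinger and Cauchy–Schwarz inequalities,
$$\int(\phi'^2-\phi^2)\ge\frac34\int\phi'^2\ge\frac3{|I|}\|\phi\|_\infty^2.$$
Add (9) for $t$ and $-t$, and let $t\to0$. We get
$$p(p-1)\int_Iw^{p-2}\phi^2\ge\frac{3\lambda}{|I|}\|\phi\|_\infty^2,$$
which implies (10).

(b) Assume at first only that $I=(\alpha,\alpha')$ contains two points of $\operatorname{supp}S$. The closure of the set of boundary points with a normal in $I$ is an arc that is not a segment. Its endpoints $z$ and $z'$ have normals $\alpha$ and $\alpha'$. The arc is the graph of a concave function $f\ge0$ over the chord $[z,z']$, whose length we call $\ell$.

Replacing $f$ by $(1-t)f$ gives a convex subset of $\omega$. The area decreases by at least $\frac t2\ell\max f$. The support function is unchanged outside $I$, and decreases by at most $t\max f$ on $I$. Letting $t\to0$ in (9), we obtain
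$$\frac{\lambda\ell}2\le p\int_Iw^{p-1}.\tag{11}$$

Now suppose that $w(\alpha)=w(\alpha')=0$. The support lines of $\omega$ with these two normals also support $\Omega$. They meet at a point $y$, where the triangle $zyz'$ has an angle of at least $\pi/2$. Thus $|y-z|\le\ell$, and for $\theta\in I$,
$$w(\theta)\le(y-z)\cdot(\cos\theta,\sin\theta)\le\ell|I|.$$
Inserting this in (11) gives $|I|\int_Iw^{p-2}\ge\lambda/(2p)\ge\lambda/p^2$.

(c) If $w>0$ on $I$, use (a). Otherwise, let $\alpha\le\alpha'$ be the first and last zeros of $w$ in $\bar I$. Since $10>3+3+1+2$, either one of the two outer subintervals contains four points of $\operatorname{supp}S$, or $(\alpha,\alpha')$ contains two. So (10) holds on a subinterval of $I$, and hence on $I$. ∎

Suppose that $\operatorname{supp}S$ has at least $10k$ points. Then there are $k$ disjoint open arcs of the circle, each containing at least ten of them. At most three of these arcs are longer than $\pi/2$. Sum the square roots of (10) over the others. The Cauchy–Schwarz and Hölder inequalities give
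$$(k-3)\frac{\sqrt\lambda}p\le\Big(2\pi\int w^{p-2}\Big)^{1/2}\le2\pi\,\sigma_p^{p/2-1}.$$
Hence
$$k\le3+\frac{2\pi\sqrt{2p\,(|\Omega|-c)}}{\sigma_p}.$$
So $\operatorname{supp}S$ is finite, and the stated bound follows from $20\pi\sqrt2<89$.

**Part (ii).** In this part, constants may depend on $p$ and $\nu$, but not on $c$. Let $q=\nu/(\nu-1)$. The condition $\nu<2/p$ is equivalent to
$$pq+1<2q-1.\tag{12}$$

Suppose that polygonal solutions $\omega$ exist for values of $c$ tending to $|\Omega|$. Then $\omega\to\Omega$. Put
$$F(s)=h_\Omega(s,1)=(1+|s|^q)^{1/q},\qquad w(s)=F(s)-h_\omega(s,1),\qquad G(\tau)=\tau^{-q}\max_{|s|\le\tau}w(s).$$
The function $h_\omega(\cdot,1)$ is piecewise affine and lies below $F$. Since $F(0)=1$ and $F'(0)=0$, it is at most $1$ near $0$. Thus $\liminf_{\tau\to0}G(\tau)\ge1/q$.

Fix a small $\eta\in(0,1/q)$. For $c$ close to $|\Omega|$ we have $G(1)<\eta$. So there is a largest $\tau\in(0,1)$ with $G(\tau)=\eta$, and $\tau\to0$ as $c\to|\Omega|$. Then $w\le\eta(3\tau)^q$ on $[-3\tau,3\tau]$, and $w(s_0)=\eta\tau^q$ for some $|s_0|\le\tau$. By convexity, the slopes of $h_\omega(\cdot,1)$ on $[-2\tau,2\tau]$ are $O(\tau^{q-1})$.

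Let $z$ be the point of $\partial\Omega$ with normal $(s_0,1)$, and let $L=\operatorname{conv}(\omega\cup\{z\})$. The function $a(s)=z\cdot(s,1)$ is the tangent to $F$ at $s_0$.

*The area added.* Since $F''\asymp|s|^{q-2}$ on $[-1,1]$, we have $F-a\ge\tau^q/C$ at $s=\pm2\tau$, with $C$ independent of $\eta$. If $\eta$ is small enough, it follows that $a<h_\omega(\cdot,1)$ at these two points. The directions in which $h_L>h_\omega$ form a convex cone containing $(s_0,1)$, so they lie between $(-2\tau,1)$ and $(2\tau,1)$.

Consequently, $z$ and the arc of $\partial\omega$ visible from $z$ lie in a rectangle with sides $O(\tau^{q-1})$ and $O(\tau^q)$. Hence $|L|-c\le C\tau^{2q-1}$.

*The gain.* The functions $w$ and $F-a$ are $C\tau^{q-1}$-Lipschitz on $[-2\tau,2\tau]$. So, on an interval of length $\tau/C$ about $s_0$, we have $w\ge\frac34\eta\tau^q$ and $F-a\le\frac14\eta\tau^q$. Therefore
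$$\mathcal J_p(L)^p\le\sigma_p^p-C^{-1}\tau^{pq+1}.$$

Restoring the area as in (1) increases $\mathcal J_p^p$ by at most $C\tau^{2q-1}$. By (12), this contradicts optimality when $\tau$ is small. ∎

### 3.3. Proof of Theorem 3

The value of $\gamma_1$ is given by Corollary 6. We keep the notations of Section 3.1 and write $r=h_K''+h_K=P\rho$. By Theorem 2, $\omega_p$ is a polygon. Let $\theta_j$ be the normals of its sides, $\ell_j$ their lengths, and $\alpha_j=\theta_{j+1}-\theta_j$ its exterior angles.

*Step 1: sides and angles.* By Proposition 7, for large $p$ the polygon lies in the interior of $\Omega$, and
$$w^{p-2}\asymp w^{p-1}\asymp\sigma_p^p,\qquad\lambda\asymp p\,\sigma_p^p.$$
We obtain four estimates.

- By (3), the vertex between sides $j$ and $j+1$ lies within $C\sqrt\varepsilon$ of both $x(\theta_j)$ and $x(\theta_{j+1})$. Hence $\alpha_j\le C\sqrt\varepsilon$.
- Proposition 9(a) gives $\alpha_{j-1}+\alpha_j+\alpha_{j+1}\ge\sqrt\varepsilon/C$.
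- Inequality (11), applied to intervals decreasing to $[\theta_j,\theta_{j+1}]$, gives $\ell_j,\ell_{j+1}\le C\alpha_j$.
- Move side $j$ outwards by a small distance $t$, extending its two neighbors. The area increases by $t\ell_j+O(t^2)$, and the integral of the support function increases by $t(\tan\frac{\alpha_{j-1}}2+\tan\frac{\alpha_j}2)$. Lemma 4(b) gives $\alpha_{j-1}+\alpha_j\le C\ell_j$.

By the last two estimates, each side is comparable to both adjacent angles. The first two then give $\ell_j\asymp\alpha_j\asymp\sqrt\varepsilon$ for all $j$.

*Step 2: the local profile.* Choose $\theta$ at random with density $\rho$, and set
$$\Psi_p(y)=\psi_p\big(\theta+y\sqrt{\varepsilon/r(\theta)}\big)+\log\rho(\theta)-H-\gamma_1.$$
Since $r+\varepsilon(\psi_p''+\psi_p)=\sum_j\ell_j\delta_{\theta_j}$, on bounded intervals we have
$$\Psi_p''+1+o(1)=\sum_j\frac{\ell_j}{\sqrt{\varepsilon r(\theta)}}\,\delta_{y_j},\qquad y_j=(\theta_j-\theta)\sqrt{r(\theta)/\varepsilon}.\tag{13}$$
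The functions $\Psi_p$ are uniformly bounded and uniformly semiconvex. Their laws are therefore tight for locally uniform convergence. Let $\Psi$ be any limit in law. By (13), $\Psi''\ge-1$.

The law of $\Psi$ is translation invariant. Indeed, replacing $\theta$ by $\theta+t\sqrt\varepsilon$ changes its law by $o(1)$ in total variation. So every limit of the pair $(\theta,\psi_p(\theta+\sqrt\varepsilon\,\cdot))$ is translation invariant conditionally on $\theta$. This property survives a rescaling and the addition of a constant that depend only on $\theta$.

The functional $\int_0^1\mathcal L$ is continuous along locally uniformly convergent, uniformly semiconvex sequences. Using also the uniform continuity of $r$, we find
$$\mathbb E\int_0^1\mathcal L(\Psi)=\lim_p\Big[e^{H+\gamma_1}\int e^{-\psi_p}-1+\frac1P\int\Big(r\psi_p-\frac\varepsilon2\psi_p'^2\Big)\Big].$$
By Theorem 1 and (6), $\int e^{-\psi_p}\to e^{-H-\gamma_1}$. The last integral equals $-\frac\varepsilon2\int\psi_p^2$, because $|\omega_p|=|K|$. So the limit is zero.

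By Lemma 5, $\Psi$ is almost surely a translate of $\psi_*$. Thus the distance from $\Psi_p$ to the compact set of these translates tends to zero in probability.

*Step 3: counting.* By Step 1, the atoms in (13) have masses and mutual distances bounded below. Hence, whenever $\Psi_p$ converges to a translate of $\psi_*$, the measure $\sum_j\delta_{y_j}$ converges to the counting measure of a translate of $T_*\mathbb Z$.

Let $\zeta(y)=(1-|y|/T_*)_+$. Its sum over any such lattice is $1$, and its integral is $T_*$. So $\sum_j\zeta(y_j)$ is bounded and tends to $1$ in probability. Multiply it by $\varphi(\theta)\sqrt{r(\theta)}$, with $\varphi$ continuous, and integrate in $\theta$. This gives
$$T_*\sqrt\varepsilon\sum_j\varphi(\theta_j)\longrightarrow\int_0^{2\pi}\varphi\sqrt r\,d\theta.$$
The vertices lie within $C\sqrt\varepsilon$ of the points $x(\theta_j)$, and $x$ carries $\sqrt r\,d\theta$ to $\sqrt\kappa\,\mathcal H^1|_{\partial K}$. Since $T_*\sqrt\varepsilon=\sqrt{8\beta d/p}$, the theorem follows. ∎

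## 4. A remark on the constants $\gamma_m$

We have not computed $\gamma_m$ for $m\ge2$, but it can be located up to a logarithmic factor.

**Proposition 10.** *For every $m\ge1$, $m\,\Gamma(\beta)\le\gamma_m\le m\log(m+2)$.*

*Proof.* The lower bound is Corollary 6. For the upper bound, by approximation it suffices to consider a smooth admissible $\psi$ with $I+\nabla^2\psi>0$. Put
$$V=\langle Q^-\psi\rangle,\qquad a(s)=\langle\psi\det(I+s\nabla^2\psi)\rangle.$$
Differentiating $Q^-(s\psi)$ in $s$ gives $V=\int_0^1a$. Integration by parts gives
$$-a'(s)=k(s):=\big\langle\operatorname{cof}(I+s\nabla^2\psi)\nabla\psi\cdot\nabla\psi\big\rangle\ge0.$$
Since $I+s\nabla^2\psi=(1-s)I+s(I+\nabla^2\psi)$, the ratio $k(s)/(1-s)^{m-1}$ is nondecreasing. Also $\int_0^1(1-s-ms)(1-s)^{m-1}ds=0$. Therefore
$$a(0)-V=\int_0^1(1-s)k\le m\int_0^1sk=m\,(V-a(1)).$$
This is a real analogue of Aubin's inequality between his functionals $I$ and $J$ [3].

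Let $y(x)$ be the minimizer in the definition of $Q^-\psi(x)$. Then
$$\langle\psi(y)\rangle=a(1),\qquad\tfrac12\langle|x-y|^2\rangle=V-a(1).$$
Take $t=\frac{m+1}{m+2}$ and $z(x)=(1-t)x+t\,y(x)$. Convexity of $\psi+|\cdot|^2/2$ gives
$$\langle\psi(z)\rangle\le V+(1-t)(a(0)-V)-t^2(V-a(1))\le V,$$
because $m(1-t)\le t^2$. The map $z$ is a diffeomorphism of the torus with Jacobian at least $(1-t)^m$. By Jensen's inequality,
$$\langle e^{-\psi}\rangle\ge(1-t)^m\langle e^{-\psi(z)}\rangle\ge(m+2)^{-m}e^{-V}.\qquad\blacksquare$$

## 5. Conclusions and perspectives

We have quantified the error made by replacing the Hausdorff distance with its $L^p$ approximation, and the complexity of the resulting planar shapes. Several questions remain open.

- **The constant in higher dimensions.** Is $\gamma_2=2\gamma_1$? Equality would mean that the square pattern is optimal in the periodic problem.
- **Polytopal containers.** Theorem 1 places the coefficient of $\log p$ in $p\log(\sigma_\infty/\sigma_p)$ between $(n-1)/2$ and $n-1$. We do not determine how it depends on the geometry.
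- **Smaller measures.** For a smooth container outside the range of (H), the limit shape need not be an inner parallel set. Theorems 1(i) and 2(i) still apply, but we have no exact expansion.
- **The disc.** Theorem 3 suggests that the solutions are exactly regular polygons for large $p$. We have not proved this.

## References

[1] R. Ait El Manssour, Z. Fattah, I. Ftouhi, *The reverse isoperimetric inequality for convex shapes included in a triangle*, arXiv:2610.36220 (2026).

[2] G. Alberti, S. Müller, *A new approach to variational problems with multiple scales*, Comm. Pure Appl. Math. 54 (2001), 761–825.

[3] T. Aubin, *Réduction du cas positif de l'équation de Monge–Ampère sur les variétés kählériennes compactes à la démonstration d'une inégalité*, J. Funct. Anal. 57 (1984), 143–153.

[4] C. Bianchini, A. Henrot, *Optimal sets for a class of minimization problems with convex constraints*, J. Convex Anal. 19 (2012), 725–758.

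[5] B. Bogosel, *A reverse isoperimetric inequality for convex shapes with inclusion constraint*, J. Math. Anal. Appl. 540 (2024), 128636.

[6] Z. Fattah, I. Ftouhi, E. Zuazua, *Optimal $L^p$-approximation of convex sets by convex subsets*, Nonlinear Anal. 261 (2025), 113866; arXiv:2501.00928.

[7] I. Ftouhi, E. Zuazua, *Optimal design of sensors via geometric criteria*, J. Geom. Anal. 33 (2023), 253.

[8] P. M. Gruber, *Asymptotic estimates for best and stepwise approximation of convex bodies II*, Forum Math. 5 (1993), 521–538.

[9] J. Lamboley, A. Novruzi, *Polygons as optimal shapes with convexity constraint*, SIAM J. Control Optim. 48 (2010), 3003–3025.

[10] J. Lamboley, A. Novruzi, M. Pierre, *Regularity and singularities of optimal convex shapes in the plane*, Arch. Ration. Mech. Anal. 205 (2012), 311–343.

[11] D. E. McClure, R. A. Vitale, *Polygonal approximation of plane convex bodies*, J. Math. Anal. Appl. 51 (1975), 326–358.

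[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[13] R. A. Vitale, *$L_p$ metrics for compact, convex sets*, J. Approx. Theory 45 (1985), 280–287.
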